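\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\eins}{\mathbf{1}}

\begin{document}
\title[Exactly optimal kernel detection]{Exactly optimal kernel detection:\\ the EWMA chart and exponential growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when a kernel control chart is exactly optimal among all stopping rules. Let the errors be a purely nondeterministic stationary Gaussian process with known law, and let the past be observed. A one-sided kernel chart with a constant limit has a finite and minimal stationary delay for its average run length if and only if the pattern to be detected is exponential on the whole time axis and the chart is the matching exponentially weighted moving average (EWMA) of the prediction residuals. For exponential patterns, EWMA charts with time-dependent limits are uniformly best under any bound on the false-alarm hazard, and exactly minimax for detection by a deadline. These optimality properties extend to multivariate charts and to exponential families. Conversely, for independent data with continuous likelihood ratios on a connected space, rules which are uniformly best at every hazard level must be EWMA charts. For patterns with a sharp onset we bound the loss of the EWMA chart, and for strongly mixing errors we obtain asymptotic minimaxity under local exponential alternatives.
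\end{abstract}
\maketitle

\section*{Introduction}

A monitoring procedure should signal a departure from the in-control state early, and should rarely signal otherwise. Often the shape of the departure is known and only its position in time is not. An important shape is growth at a constant relative rate. It describes the early phase of an epidemic, the amplification of an unstable mode in a plant, and many kinds of wear. Such a signal stays below the noise for a long time, and one wants an alarm before it has become large.

A basic model for this situation is
\[
 Y_n=m(n-\theta)+\epsilon_n,\qquad n\in\Z,
\]
with a known pattern $m$, an unknown position $\theta$, and stationary errors. A kernel chart signals when a weighted sum of the past observations reaches a control limit (Lai, 1974). Steland (2005) asked which kernel detects a given pattern fastest. He studied an asymptotic normed delay within a class of kernels and was led to the time-reversed pattern, and in a limiting case to exponential weights for exponential drifts. That exponential weights match an exponential signal is also known from the theory of Cuscore statistics (Box and Luce\~no, 1997). Matching a signal at a fixed time, however, does not show that the first crossing of a limit is the best stopping rule. We ask whether a kernel chart can be optimal among \emph{all} stopping rules, at a fixed false-alarm rate.

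Few detection rules are known to be exactly optimal. For a step change in independent data, the Shiryaev--Roberts rule minimizes the stationary delay (Shiryaev, 1963; Pollak and Tartakovsky, 2009), and the CUSUM rule minimizes Lorden's worst-case delay (Moustakides, 1986). The Shewhart chart maximizes the probability of immediate detection (Pollak and Krieger, 2013; Moustakides, 2014). We know of no such theorem for the EWMA chart of Roberts (1959), the most widely used kernel chart with memory. For steps it is competitive in numerical studies (Lucas and Saccucci, 1990; Polunchenko, Sokolov and Tartakovsky, 2013), but asymptotically inefficient (Srivastava and Wu, 1993); see also Fris\'en (2003). Its classical optimality properties concern forecasting and adjusting a wandering mean (Muth, 1960; Bather, 1963). For dependent data one charts residuals (Alwan and Roberts, 1988) or optimizes a filter numerically (Apley and Chin, 2007). For exponentially growing means with a sharp onset, Liang, Tartakovsky and Veeravalli (2023) proved first-order asymptotic optimality of a window-limited CUSUM rule.

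Our results are as follows. Let the errors be Gaussian, stationary and purely nondeterministic, which allows long memory. Their law is known, and the observations before the start of monitoring are available. Let $m(k)=\mu r^{-k}$ for all $k\in\Z$, with $\mu>0$ and known $r\in(0,1)$, and consider EWMA charts of the residuals with discount factor $r$.
\begin{itemize}
\item For every rule there is such a chart with the same in-control run length distribution which stops stochastically earlier for every $\theta$ and $\mu$ (Theorem~\ref{Uniform}).
\item The chart with a constant limit is the unique minimizer of the stationary delay, defined in (\ref{D}), under a constraint on the average run length (ARL) alone (Theorem~\ref{Stationary}).
\item A chart with recursively computed limits is exactly minimax under an ARL constraint, for a deadline version of Pollak's (1985) criterion (Theorem~\ref{Minimax}).
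\end{itemize}
The same holds for two-sided and multivariate charts and for exponential families. If the resulting kernel is non-negative and summable, the pattern may be replaced by the nonparametric class of all signals which grow by at most the factor $1/r$ per step.

We then prove two converses. For these Gaussian errors, no other pair of a pattern and a one-sided kernel chart with a constant limit attains a finite minimal stationary delay, even for a single value of the ARL (Theorem~\ref{Rigid}). For independent data, under a continuity assumption, uniformly best rules exist at all hazard levels only in exponential families with an exponentially growing parameter, and they are then EWMA charts (Theorem~\ref{OnlyEWMA}). An exponential pattern has no sharp onset, and by Theorem~\ref{Rigid} this is unavoidable. For sharp onsets we obtain an explicit bound on the loss instead. Lorden's criterion is not treated.

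The closest earlier result is due to Lerche (1986). He showed that a square-root boundary is Bayes for testing the sign of a Brownian drift when the sampling cost is proportional to the squared drift. After an exponential time change, this boundary is a two-sided EWMA chart. The reduction to monotone rules has antecedents in sequential testing (Weiss, 1953; Brown, Cohen and Strawderman, 1979). Prescribing the law of a stopping time, and comparing truncated laws in the stochastic order, are devices from the inverse first-passage problem (Ekstr\"om and Janson, 2016; Klump and Kolb, 2023). They become relevant here because shifting an exponential in time only changes its amplitude.

Section~\ref{Defs} introduces the models and criteria. Section~\ref{Opt} contains the optimality theorems and Section~\ref{Conv} their converses. Section~\ref{Beyond} deals with sharp onsets and with strongly mixing errors. Examples conclude the paper.

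\section{Detection rules, models and assumptions}\label{Defs}

Let $\calF_n$ be generated by the observations $Y_i$, $i\le n$, and by an independent uniform variable which serves for randomization. A \emph{rule} is an $(\calF_n)$-stopping time $N$ with values in $\{0,1,\dots,\infty\}$. We write $P_\infty$ for the in-control law and $P_\theta$ for the law with the pattern at position $\theta\in\Z$. False alarms are measured by the ARL $E_\infty N$ or by the hazards
\[
 H_n(N)=P_\infty(N=n\mid N\ge n),\qquad n\ge0,
\]
where $H_n(N)=1$ if $P_\infty(N\ge n)=0$. For $0<E_\infty N<\infty$ put
\begin{equation}\label{D}
 M_k(N)=\frac{\sum_{n\ge0}P_{n-k}(N>n)}{E_\infty N},\qquad
 D(N)=\sum_{k\ge0}M_k(N)=\frac{\sum_{\theta\in\Z}E_\theta(N-\theta^+)^+}{E_\infty N}.
\end{equation}
Thus $M_k$ measures how often a pattern of age $k$ is still undetected. We call $D$ the \emph{stationary delay}. It is Shiryaev's criterion in the form used by Pollak and Tartakovsky (2009), except that the positions $\theta<0$ are included, with the delay counted from the start of monitoring.

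By \emph{Gaussian errors} we mean a centered, purely nondeterministic, stationary Gaussian process. Its Wold representation is $\epsilon_n=\sum_{j\ge0}\psi_je_{n-j}$ with $\psi_0>0$. The $e_n$ are i.i.d.\ $N(0,1)$ and generate the same filtration as the $\epsilon_n$, and $\psi(z)=\sum\psi_jz^j$ has no zero in $|z|<1$. We regard $e_n$ as a function of $Y_i$, $i\le n$, namely the standardized prediction residual. A \emph{pattern} is a sequence
\[
 m(k)=\sum_{j\ge0}\psi_js(k-j),\qquad\text{where } s\ne0 \text{ and } \sum_{k\le0}s(k)^2<\infty .
\]
Adding $m(\cdot-\theta)$ to the errors adds $s(\cdot-\theta)$ to the residuals. Hence
\begin{equation}\label{CM}
 \frac{dP_\theta}{dP_\infty}\Big|_{\calF_n}
 =\exp\Big\{\sum_{i\le n}s(i-\theta)e_i-\frac12\sum_{i\le n}s(i-\theta)^2\Big\}.
\end{equation}
By the Cameron--Martin theorem, any other non-zero mean could be recognized without error from the past.

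A \emph{kernel chart} is a rule
\begin{equation}\label{Kernel}
 N=\inf\{n\ge0:\zeta_n\ge c\},\qquad \zeta_n=\sum_{j\ge0}K_je_{n-j},\qquad \sum_{j\ge0} K_j^2=1,\quad c\in\R .
\end{equation}
Up to normalization, this covers every non-zero smoother $\sum_{j\ge0}w_jY_{n-j}$ with summable weights.

The optimality theorems hold in the following three models. Fix $r\in(0,1)$ and $a>0$, and put $\eta_k=ar^{-k}$.
\begin{itemize}
\item[(G)] The errors are Gaussian and $m(k)=\mu r^{-k}$ with $\mu=a\psi(r)$, that is, $s(k)=\eta_k$. Put $T_n=e_n$.
\item[(M)] The errors are a purely nondeterministic stationary Gaussian process in $\R^d$ of full rank, with standardized residuals $T_n=e_n$. The pattern is $\eta_k\psi(r)v$ for an unknown unit vector $v$, so that the residual pattern is $\eta_kv$. Here $P_\theta$ is the average of the corresponding laws $P_{\theta,v}$ over the unit sphere.
\item[(E)] The $Y_n$ are independent with in-control law $Q$, and $T_n=T(Y_n)$ is integrable and non-degenerate. The function $\kappa(\eta)=\log\int e^{\eta T}dQ$ is finite for $\eta\ge0$. Under $P_\theta$, the variable $Y_n$ has $Q$-density $\exp\{\eta_{n-\theta}T-\kappa(\eta_{n-\theta})\}$.
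\end{itemize}

\begin{definition}
Let $Z_n=\sum_{j\ge0}r^jT_{n-j}$, so that $Z_n=rZ_{n-1}+T_n$. Put $R_n=Z_n$ in (G) and (E), and $R_n=|Z_n|$ in (M). An \emph{EWMA chart} is a rule
\[
 N^*=\inf\{n\ge0:R_n\ge c_n\}
\]
with non-random limits $c_n\in[-\infty,\infty]$. We write $N_c$ if $c_n=c$ for all $n$.
\end{definition}

In (M) this is the two-sided chart if $d=1$, and the multivariate chart of Lowry et al.\ (1992), applied to the residuals, if $d>1$. The statistic $R_n$ does not depend on the amplitude $a$.

Let $I=\R$ or $I=[0,\infty)$ be the state space of $R_n$. Let $\calC$ be the class of bounded, continuous, non-decreasing functions on $I$. We write $\nu f=\int f\,d\nu$.

\begin{lemma}\label{Basic}
In each of the models (G), (M) and (E) the following hold.
\begin{itemize}
\item[(i)] The density of $P_\theta$ with respect to $P_\infty$ on $\calF_n$ is $\Lambda_{n-\theta}(R_n)$, where each $\Lambda_k$ is positive, continuous and strictly increasing.
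\item[(ii)] Under $P_\infty$, $(R_n)$ is a stationary Markov chain with respect to $(\calF_n)$. Its marginal law $\pi$ has no atoms and has a finite first moment.
\item[(iii)] Its transition kernel $\Pi$ maps $\calC$ into $\calC$, and $\Pi^nf\to\pi f$ locally uniformly for $f\in\calC$.
\end{itemize}
\end{lemma}

\begin{proof}
In (G), formula (\ref{CM}) gives $\Lambda_k(z)=\exp\{\eta_kz-\eta_k^2/(2-2r^2)\}$. In (M), the factor $e^{\eta_kz}$ is replaced by the spherical average of $\cosh(\eta_kzv_1)$. In (E) we have $\kappa(\eta)=O(\eta)$ as $\eta\downarrow0$. So the likelihood ratios of $(Y_{n-J},\dots,Y_n)$ are bounded in $L^2$ and converge as $J\to\infty$, and $\Lambda_k(z)=\exp\{\eta_kz-\sum_{j\ge0}\kappa(\eta_kr^j)\}$.

In (G) and (E), $\Pi(x,\cdot)$ is the law of $rx+T_0$. In (M) it is the noncentral $\chi_d$ law with noncentrality $rx$. Both are weakly continuous and stochastically increasing in $x$. The contribution of the starting point to $Z_n$ decays like $r^n$, so $\Pi^nf\to\pi f$ pointwise, and locally uniformly by monotonicity. Finally, by L\'evy's theorem an infinite convolution has no atoms if the product of the largest atoms of its factors is zero. This applies in (E), and the Gaussian cases are clear.
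\end{proof}

\section{Optimality of the exponential kernel}\label{Opt}

In this section one of the models (G), (M), (E) is assumed. We begin with rules whose false-alarm hazards are prescribed.

\begin{theorem}\label{Uniform}
\begin{itemize}
\item[(i)] For every rule there is an EWMA chart with the same in-control distribution.
\item[(ii)] Let $N^*$ be an EWMA chart and $N$ a rule with $H_n(N)\le H_n(N^*)$ for all $n$. Then
\begin{equation}\label{Dom}
 \frac{P_\theta(N>n)}{P_\infty(N\ge j)}\ \ge\ \frac{P_\theta(N^*>n)}{P_\infty(N^*\ge j)}
\end{equation}
for all $\theta$ and all $0\le j\le n$ with $P_\infty(N^*\ge j)>0$. In particular, $N^*$ is stochastically smaller than $N$ under every $P_\theta$.
\item[(iii)] If in (ii) the two rules have the same law under some $P_\theta$, then $N=N^*$ a.s.
\end{itemize}
\end{theorem}

\begin{remark}
Let $N^\alpha$ be the EWMA chart with all hazards equal to $\alpha\in(0,1)$. Limits of this kind were proposed by Margavio et al.\ (1995). The theorem shows that $N^\alpha$ is \emph{uniformly best at level $\alpha$}: among the rules with all hazards at most $\alpha$, it minimizes $P_\theta(N>n)$ for all $\theta$ and $n$ simultaneously. Even a rule designed for the true position and amplitude cannot do better.
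\end{remark}

\begin{proof}
On the event $\{N^*\ge n\}$ the law of $R_n$ has no atoms. So the limits can be chosen one after the other to produce any given hazards. This proves (i).

For (ii) we may assume $P_\infty(N^*>n)>0$. Let $\sigma_n^-$ and $\sigma_n$ be the $P_\infty$-laws of $R_n$ given $N\ge n$ and given $N>n$. Define $\nu_n^-$ and $\nu_n$ in the same way for $N^*$. We have $\sigma_0^-=\nu_0^-=\pi$. Suppose that $\sigma_n^-$ is stochastically larger than $\nu_n^-$. Then for all $z$
\[
 \sigma_n(-\infty,z]\le1\wedge\frac{\sigma_n^-(-\infty,z]}{1-H_n(N)}
 \le1\wedge\frac{\nu_n^-(-\infty,z]}{1-H_n(N^*)}=\nu_n(-\infty,z].
\]
The equality holds because $N^*$ stops precisely on an upper tail of $\nu_n^-$. So $\sigma_n$ is stochastically larger than $\nu_n$. By Lemma~\ref{Basic}(iii) the order passes to $\sigma_{n+1}^-=\sigma_n\Pi$ and $\nu_{n+1}^-=\nu_n\Pi$, and by induction it holds at all times. Now
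\[
 \frac{P_\theta(N>n)}{P_\infty(N\ge j)}=\sigma_n\Lambda_{n-\theta}\cdot\prod_{i=j}^n\{1-H_i(N)\},
\]
and each factor is at least as large as its counterpart for $N^*$.

Under the assumption of (iii), equality holds for $j=0$ and all $n$. If $P_\infty(N^*>n)>0$, this forces $P_\infty(N>n)=P_\infty(N^*>n)$, and also $\sigma_n=\nu_n$ since $\Lambda_{n-\theta}$ is strictly increasing. If $P_\infty(N^*>n)=0$, it forces $P_\infty(N>n)=0$. In both cases $R_n<c_n$ a.s.\ on $\{N>n\}$. Hence $N\le N^*$ a.s., and the two rules have the same in-control law.
\end{proof}

In practice one usually prescribes only the ARL and uses a constant limit. A competitor may then distribute its false alarms over time as it likes. The next theorem shows that it gains nothing from this.

\begin{theorem}\label{Stationary}
For every $c$ with $0<\pi[c,\infty)<1$, the ARL $\gamma=E_\infty N_c$ and the delay $D(N_c)$ are finite. Every $\gamma\in(0,\infty)$ arises in this way. If $N$ is any rule with $\gamma\le E_\infty N<\infty$, then
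\[
 M_k(N)\ge M_k(N_c)\quad\text{for all }k\in\Z,\qquad\text{and hence}\qquad D(N)\ge D(N_c).
\]
All these inequalities are strict unless $N=N_c$ a.s.
\end{theorem}

\begin{remark}\label{NoPast}
For Gaussian white noise the past can be dispensed with. If only $Y_0,Y_1,\dots$ are observed, start the recursion at $Z_{-1}=0$. The likelihood ratio is then $\Lambda_{n-\theta}(R_n)/p_\theta$, where $p_\theta=\Lambda_{-1-\theta}(0)$ increases from $0$ to $1$ with $\theta$. The comparisons in our proofs work for any atomless law of $R_0$. So Theorem~\ref{Uniform} holds unchanged, and the inequalities of Theorem~\ref{Stationary} hold if position $\theta$ gets the weight $p_\theta$ in (\ref{D}). This covers the usual zero-start chart.
\end{remark}

\begin{proof}
Choose $\varepsilon>0$ with $\pi(c+\varepsilon,\infty)>0$. For fixed $n$ the variables $Z_{in}-r^nZ_{(i-1)n}$, $1\le i\le n$, are i.i.d., and their law tends to that of $Z_0$ as $n\to\infty$. Hence, for some $p>0$ and all large $n$,
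\[
 P_\infty(N_c>n^2)\le(1-p)^n+nr^nE_\infty|Z_0|/\varepsilon ,
\]
and the ARL is finite. Since $\pi$ has no atoms, $N_{c'}\to N_c$ a.s.\ as $c'\to c$. By dominated convergence the ARL is continuous in $c$, and it tends to $0$ as $\pi[c,\infty)\to1$. It tends to $\infty$ as $\pi[c,\infty)\to0$, because $P_\infty(N_c\le n)\le(n+1)\pi[c,\infty)$.

Next, $M_k(N_c)\le\Lambda_k(c)$, while $\pi\Lambda_k=1$ gives $\Lambda_k(c+\varepsilon)\le1/\pi(c+\varepsilon,\infty)$. By the formulas for $\Lambda_k$, the ratio $\Lambda_k(c)/\Lambda_k(c+\varepsilon)$ is $O(e^{-\varepsilon\eta_k/2})$. Thus $D(N_c)<\infty$.

We now compare the occupation measures
\[
 \sigma=\frac{\gamma}{E_\infty N}\sum_{n\ge0}P_\infty(N>n,\,R_n\in\cdot\,),\qquad
 \nu=\sum_{n\ge0}P_\infty(N_c>n,\,R_n\in\cdot\,).
\]
Both have mass $\gamma$. Replacing $\{N>n\}$ by $\{N\ge n\}$ and using the Markov property gives, for $u\ge0$,
\begin{equation}\label{Balance}
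 \sigma u\le\frac{\gamma}{E_\infty N}\,\pi u+\sigma\Pi u .
\end{equation}
If $u$ vanishes on $[c,\infty)$, the same replacement changes nothing for $N_c$, so $\nu u=\pi u+\nu\Pi u$. For bounded $u\ge0$ vanishing on $[c,\infty)$ we therefore have
\begin{equation}\label{Sub}
 (\sigma-\nu)u\le(\sigma-\nu)\Pi u .
\end{equation}

Let $\Delta(z)=\sigma(-\infty,z]-\nu(-\infty,z]$. Then $(\nu-\sigma)f=\int\Delta\,df$ for $f\in\calC$. Since $\nu$ is carried by $(-\infty,c)$, the set $A=\{\Delta>0\}$ lies in $(-\infty,c)$. For $f\in\calC$ put
\[
 J(f)=\int\Delta^+df,\qquad f_A(x)=\int_{A\cap(-\infty,x]}df .
\]
Both $f_A$ and $f-f_A$ belong to $\calC$. Apply (\ref{Sub}) to $u=f_A(\infty)-f_A$ to get
\[
 J(f)=(\nu-\sigma)f_A\le(\nu-\sigma)\Pi f_A\le J(\Pi f_A)\le J(\Pi f),
\]
where the last step uses $\Pi(f-f_A)\in\calC$. By iteration, $J(f)\le J(\Pi^nf)$.

The measures $d(\Pi^nf)$ have bounded total mass. By Lemma~\ref{Basic}(iii), their mass on each bounded interval tends to $0$. Moreover $\Delta(z)\to0$ as $|z|\to\infty$. Hence $J(\Pi^nf)\to0$ and $J(f)=0$. Taking $f$ strictly increasing and using the right continuity of $\Delta$, we obtain $\Delta\le0$. So $\sigma$ is stochastically larger than $\nu$, and
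\[
 \gamma M_k(N)=\sigma\Lambda_k\ge\nu\Lambda_k=\gamma M_k(N_c).
\]
Equality for one $k$ implies $\sigma=\nu$. Then $\sigma[c,\infty)=0$, so $N\le N_c$ a.s., and $E_\infty N\ge\gamma$ gives $N=N_c$ a.s.
\end{proof}

We turn to worst-case criteria. Let $\beta_k\in(0,\infty]$, $k\ge0$, be given, and consider the requirement
\begin{equation}\label{Profile}
 P_\theta(N>\theta+k)\le\beta_k\,P_\infty(N\ge\theta)\qquad\text{for all }\theta,k\ge0 .
\end{equation}
The value $\beta_k=\infty$ means that there is no constraint at age $k$. For a pattern with a sharp onset at $\theta$ we would have $P_\infty(N\ge\theta)=P_\theta(N\ge\theta)$, and (\ref{Profile}) would bound the conditional delay distribution, as in Pollak (1985). We keep the in-control normalization. Define an EWMA chart $N^*$ recursively by letting $c_n$ be the largest limit for which the constraints (\ref{Profile}) with $\theta+k=n$ hold. It exists, since their left-hand sides are continuous and non-decreasing in $c_n$ and vanish for $c_n=-\infty$.

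\begin{theorem}\label{Minimax}
\begin{itemize}
\item[(i)] Every rule $N$ satisfying (\ref{Profile}) has $P_\infty(N>n)\le P_\infty(N^*>n)$ for all $n$.
\item[(ii)] Suppose that there is a single deadline $k$, with $\beta_k=\beta\in(0,1)$ and $\beta_j=\infty$ for $j\neq k$. Then $E_\infty N^*<\infty$, and $N^*$ minimizes
\[
 W_k(N)=\sup_{\theta\ge0}\frac{P_\theta(N>\theta+k)}{P_\infty(N\ge\theta)}\qquad(0/0=0)
\]
among all rules with $E_\infty N\ge E_\infty N^*$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Put $F_n(z)=P_\infty(N>n,R_n\le z)$ and $F_n^-(z)=P_\infty(N\ge n,R_n\le z)$. Define $G_n$ and $G_n^-$ in the same way for $N^*$. We show $F_n\le G_n$ by induction.

Assume this for all smaller indices. Then $P_\infty(N\ge\theta)\le P_\infty(N^*\ge\theta)$ for $\theta\le n$. Also $F_n^-\le G_n^-$. For $n=0$ this is an equality, and for $n\ge1$ it holds because $x\mapsto\Pi(x,(-\infty,z])$ is non-negative and non-increasing. Choose $c\in[-\infty,\infty]$ with $G_n^-(c)=P_\infty(N>n)$. Then $F_n(z)\le G_n^-(z\wedge c)$, and the two sides are distribution functions of measures with equal mass. Hence, for $0\le\theta\le n$,
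\[
 \int_{(-\infty,c)}\Lambda_{n-\theta}\,dG_n^-\le\int\Lambda_{n-\theta}\,dF_n=P_\theta(N>n)\le\beta_{n-\theta}P_\infty(N^*\ge\theta).
\]
So the limit $c$ would be permitted for $N^*$ at time $n$. Thus $c\le c_n$, and $F_n\le G_n$.

(ii) Suppose that $\gamma_L=E_\infty(N^*\wedge L)\to\infty$ as $L\to\infty$. Let $\sigma_L$ be the occupation measure of $N^*\wedge L$, normalized to mass one. As in (\ref{Balance}), $\sigma_Lu\le\pi u/\gamma_L+\sigma_L\Pi u$ for $u\ge0$. For $u(x)=|x|$ we have $\Pi u\le ru+E_\infty|T_0|$, so the $\sigma_L$ are tight. Let $f=\Lambda_k\wedge C$. Applying the inequality to $u=C-\Pi^if$ for $0\le i<j$ gives
\[
 \sigma_Lf\ge\sigma_L\Pi^jf-jC/\gamma_L .
\]
Let $L$, $j$ and $C$ tend to infinity, in this order. By tightness and Lemma~\ref{Basic}(iii), $\liminf\sigma_L\Lambda_k\ge\pi\Lambda_k=1$. But (\ref{Profile}) yields
\[
 \gamma_L\,\sigma_L\Lambda_k=\sum_{0\le n<L}P_{n-k}(N^*>n)\le k+\beta(1+\gamma_L),
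\]
which contradicts $\beta<1$. So $E_\infty N^*<\infty$.

Now let $E_\infty N\ge E_\infty N^*$ and suppose $W_k(N)<W_k(N^*)\le\beta$. Then $N$ satisfies (\ref{Profile}). By (i) it has the same in-control law as $N^*$, and (\ref{Dom}) gives $W_k(N)\ge W_k(N^*)$, a contradiction.
\end{proof}

The three theorems extend to composite alternatives. In particular, the signal need not be exponential: an upper bound on its growth rate suffices.

\begin{corollary}\label{Growth}
The optimality inequalities of Theorems~\ref{Uniform}--\ref{Minimax} remain true after either of the following replacements.
\begin{itemize}
\item[(i)] In (M), replace $P_\theta(N>n)$ by $\sup_{|v|=1}P_{\theta,v}(N>n)$.
\item[(ii)] In (G), assume that the Taylor coefficients $w_j$ of $1/\{(1-rz)\psi(z)\}$ are non-negative and summable, and compute $Z_n$ as $\sum_jw_jY_{n-j}$. Replace $P_\theta(N>n)$ by the supremum of the probability of $\{N>n\}$ over all mean sequences $x$ which are bounded on $i\le0$ and satisfy
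\[
 0\le x(i+1)\le x(i)/r\quad(i\in\Z),\qquad x(n)\ge\mu r^{\theta-n}.
\]
\end{itemize}
\end{corollary}

\begin{proof}
For any rule the replacement can only increase the probability. For an EWMA chart it changes nothing. In (i) this follows from rotation invariance. In (ii) we have $x(i)\ge\mu r^{\theta-i}$ for all $i\le n$, and $Z_0,\dots,Z_n$ are non-decreasing functions of the observations.
\end{proof}

\section{Converse results}\label{Conv}

We now show that Theorem~\ref{Stationary} exhausts the optimal kernel charts. No monotonicity, smoothness or sign condition is imposed on the pattern or the kernel.

\begin{theorem}\label{Rigid}
Let the errors be Gaussian, let $m$ be any pattern, and let $N$ be any kernel chart (\ref{Kernel}). Then $0<E_\infty N<\infty$, and the following are equivalent.
\begin{itemize}
\item[(i)] $D(N)$ is finite, and minimal among all rules with the same ARL.
\item[(ii)] There are $r\in(0,1)$ and $\mu$ with $\mu K_0>0$ such that $m(k)=\mu r^{-k}$ for all $k\in\Z$ and $K_j=K_0r^j$ for all $j\ge0$.
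\end{itemize}
\end{theorem}

\begin{remark}
The idea is to perturb the past in a direction which does not raise the chart statistic. If the perturbation is correlated with some shift of the pattern, the cost of continuing grows exponentially with its size. The run length gained by continuing grows at most quadratically.
\end{remark}

\begin{proof}
That (ii) implies (i) is Theorem~\ref{Stationary}, after a change of sign if $\mu<0$. The rest of the proof has four steps.

\emph{Step 1: the run length after a perturbation.} Let $v=(v_j)_{j\ge0}$ have finite support. For $t\ge0$ let $P^{(t)}$ be obtained from $P_\infty$ by adding $tv_j$ to $e_{-j}$, $j\ge0$. We claim that
\begin{equation}\label{Quad}
 E^{(t)}N\le C(1+t^2),
\end{equation}
with $C$ independent of $t$. The perturbation adds $td_n$ to $\zeta_n$, where $d_n=\sum_jK_{n+j}v_j$ and $\sum_{n\ge0}d_n^2\le\|v\|_1^2$. So $td_n<-1$ for at most $b_t=\lceil t^2\|v\|_1^2\rceil$ indices $n\ge0$.

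The autocorrelations of $(\zeta_n)$ tend to zero. Choose $q$ such that they are at most $1/10$ at all lags $\ge q$. Among the times $q,2q,\dots,(n+b_t)q$ there are $n$ at which the shift is at least $-1$. By Slepian's (1962) inequality, the probability that standard normal variables all stay below a level increases with their correlations. So, with i.i.d.\ standard normal $U_0,U_1,\dots$,
\begin{align*}
 P^{(t)}\big(N>(n+b_t)q\big)&\le P\Big(U_0+3\max_{1\le i\le n}U_i<\sqrt{10}\,(c+1)\Big)\\
 &\le\Phi\big(\sqrt{\log n}\big)^n+\Phi\big(\sqrt{10}\,(c+1)-3\sqrt{\log n}\big).
\end{align*}
The two terms are $\exp(-n^{1/2+o(1)})$ and $n^{-9/2+o(1)}$. They are summable, and (\ref{Quad}) follows. For $t=0$ we see that $\gamma=E_\infty N$ is finite, and clearly $\gamma>0$.

\emph{Step 2: the running cost.} Assume (i). Put $s^k=(s(k-j))_{j\ge0}$, $V_k=\|s^k\|_2^2$, and
\[
 g_n=\sum_{k\ge0}\exp\Big\{\sum_{j\ge0}s(k-j)e_{n-j}-V_k/2\Big\}.
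\]
By (\ref{CM}), the numerator of $D(N')$ in (\ref{D}) equals $E_\infty\sum_{0\le n<N'}g_n$ for every rule $N'$. Since $D(N)<\infty$, we have $g_0<\infty$ a.s.\ on $\{\zeta_0<c\}$.

We show that $g_0<\infty$ a.s. Fix $j$, and let $g_0'$ be the series $g_0$ with $e_{-j}$ replaced by $0$. Let $B=\{k\ge0:|s(k-j)|>1\}$. The $i$-th element $k$ of $B$ has $V_k\ge i$. In either series, the square root of the $k$-th term has expectation at most $e^{-V_k/8}$. So both subseries over $B$ converge a.s. For $k\notin B$, corresponding terms differ by a factor of at most $\exp|e_{-j}|$. Hence $\{g_0<\infty\}=\{g_0'<\infty\}$ a.s. As $j$ is arbitrary, this event is a tail event up to a null set. Having positive probability, it has probability one. By stationarity, all $g_n$ are finite a.s.

\emph{Step 3: a Lagrange multiplier.} For $x\ge0$ let
\[
 \varrho(x)=\inf\Big\{E_\infty\sum_{0\le n<N'}g_n:\ E_\infty N'=x\Big\}.
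\]
By randomization, $\varrho$ is convex. It is also finite. Indeed, the rule $L\wedge\inf\{n\ge0:g_n>C\}$ has cost at most $LC$, its ARL tends to $L$ as $C\to\infty$, and it can be mixed with the rule $0$. So $\varrho$ has a finite subgradient $b$ at $\gamma$, and $b\ge0$ because $\varrho(0)=0$.

By (i), $N$ minimizes $E_\infty\sum_{0\le n<N'}(g_n-b)$ over all rules with finite ARL. Compare it with $N'=N\eins_{A^c}$ for $A\in\calF_0$. This gives $E_\infty[\sum_{0\le n<N}(g_n-b)\mid\calF_0]\le0$, and therefore
\[
 g_0\eins(\zeta_0<c)\le b\,E_\infty[N\mid\calF_0]\qquad\text{a.s.}
\]
The density of $P^{(t)}$ with respect to $P_\infty$ is $\calF_0$-measurable. Multiplying by it and using (\ref{Quad}), we obtain
\begin{equation}\label{Key}
 E^{(t)}[g_0;\,\zeta_0<c]\le bC(1+t^2).
\end{equation}

\emph{Step 4: conclusion.} Let $\langle K,v\rangle\le0$ and $k\ge0$. Keeping only the $k$-th term of $g_0$, we see that the left-hand side of (\ref{Key}) is at least $e^{t\langle s^k,v\rangle}P_{-k}(\zeta_0<c)$. This probability is positive, so letting $t\to\infty$ shows that $\langle s^k,v\rangle\le0$.

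Thus, on finitely supported sequences, the linear functional $s^k$ is non-positive wherever $K$ is. It follows that $s^k=\tau_kK$ with $\tau_k\ge0$. Since $s\ne0$, we have $\tau_k>0$ for all large $k$. For these $k$ and all $j\ge0$,
\[
 \tau_kK_j=s(k-j)=\tau_{k+1}K_{j+1}.
\]
So $K_j=K_0r^j$ with $r=\tau_k/\tau_{k+1}>0$, and $r<1$ because $K$ is square summable. Moreover $s(i)=\tau_kK_0r^{k-i}$ for all $i\le k$. As $k$ is arbitrarily large, $s(i)=ar^{-i}$ on $\Z$ with $aK_0>0$. This is (ii) with $\mu=a\psi(r)$.
\end{proof}

Our second converse assumes neither normality nor that the rule is a kernel chart. Let $Q$ be a law with full support on a connected separable metric space $\calX$. Let the $Y_n$ be independent, with law $Q$ under $P_\infty$ and with $Q$-density $\exp(l_{n-\theta})$ under $P_\theta$. Assume that the $l_k$ are continuous, $Q$-integrable and not all zero, and that each $P_\theta$ is equivalent to $P_\infty$ on $\calF_0$.

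\begin{theorem}\label{OnlyEWMA}
Under these assumptions, a uniformly best rule exists at every level $\alpha\in(0,1)$ if and only if the model is of the form (E). The rule is then the EWMA chart $N^\alpha$, up to null sets.
\end{theorem}

\begin{remark}
This is a counterpart for detection of Pfanzagl's (1968) characterization of exponential families by uniformly most powerful tests. The second half of the proof is a variant of the uniqueness argument for additive representations of an order (Debreu, 1960).
\end{remark}

\begin{proof}
Sufficiency and uniqueness follow from Theorem~\ref{Uniform}. Suppose that uniformly best rules exist. By Kakutani's (1948) theorem on product measures, the log-likelihood ratio of $P_{-k}$ on $\calF_0$ is the a.s.\ convergent series $L_k=\sum_{j\ge0}l_{k-j}(Y_{-j})$. Every test of level $\alpha$ at time $0$ defines a rule with values in $\{0,\infty\}$ and hazards at most $\alpha$. So, if $N$ is uniformly best, $\{N=0\}$ is a most powerful critical region against each $P_{-k}$.

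We claim that for real $x,y$ at most one of the events
\[
 \{L_k>x,\ L_{k+1}<y\},\qquad\{L_k<x,\ L_{k+1}>y\}
\]
has positive probability. Otherwise take $\alpha=P_\infty(L_k>x)\in(0,1)$. By the Neyman--Pearson lemma, $\{N=0\}=\{L_k>x\}$ a.s. By the same lemma there is a $b$ with $L_{k+1}\ge b$ a.s.\ on this set and $L_{k+1}\le b$ a.s.\ off it. The first event gives $b<y$ and the second gives $b>y$, which proves the claim.

Apply the claim to all rational $x,y$. Outside a null set, no two sample points are then ordered strictly and oppositely by $L_k$ and $L_{k+1}$. By Fubini's theorem we can fix $Y_{-2},Y_{-3},\dots$ such that the remaining pairs $(Y_0,Y_{-1})$ have full measure, and hence are dense in $\calX^2$. By continuity, the functions
\[
 F(x,y)=A(x)+B(y),\qquad \tilde F(x,y)=\tilde A(x)+\tilde B(y),
\]
with $A=l_k$, $B=l_{k-1}$, $\tilde A=l_{k+1}$ and $\tilde B=l_k$, never order two points of $\calX^2$ strictly and oppositely.

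Choose $k$ with $l_k\ne0$. Then $A=\tilde B$ is not constant. Suppose that $B(y)=B(y')$ but $\tilde B(y)>\tilde B(y')$. Since $\calX$ is connected, there is a point at which $A$ is not locally constant. Near it we find $x,x'$ with $A(x)<A(x')$ and $|\tilde A(x)-\tilde A(x')|<\tilde B(y)-\tilde B(y')$. Then $(x,y)$ and $(x',y')$ are ordered oppositely, which is impossible. So $\tilde B$ is a function of $B$, and $B$ is not constant. Symmetrically, $A$ is a function of $\tilde A$, and $\tilde A$ is not constant.

As all four functions are non-constant, the argument applies in all four directions. Hence $\tilde A=f(A)$ and $\tilde B=g(B)$ with injective $f$ and $g$. Varying one coordinate at a time shows that $f$ and $g$ are increasing. They map intervals onto intervals, so they are continuous. Now compare two points at which $(A,B)$ takes the values $(u+t,v)$ and $(u,v+t')$. We get
\[
 f(u+t)-f(u)\ge g(v+t')-g(v)\qquad\text{if }t>t',
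\]
and the reverse inequality if $t<t'$. By continuity, equality holds for $t=t'$ whenever all arguments are interior points. So small increments of $f$ and $g$ depend only on the step length, and they agree. Therefore $f$ and $g$ are affine with a common slope $1/r>0$.

Thus $l_{k+1}-l_k/r$ and $l_k-l_{k-1}/r$ are constant. The argument can be repeated with $k\pm1$ in place of $k$, and consecutive slopes agree because they share one of these relations. It follows that $l_k=r^{-k}l_0+\text{const}$ for all $k$. If $r\ge1$, the terms of the series $L_0$ would not tend to zero in probability. So $r<1$, and the model is (E) with $T=l_0$ and $a=1$.
\end{proof}

\section{Sharp onsets and mixing errors}\label{Beyond}

Let the errors be Gaussian and let the pattern start at a genuine change-point, that is, $s(i)=0$ for $i<0$. The next result compares the EWMA chart with all rules of the same hazard level, including those tailored to the true change-point. The bound is uniform in the change-point and does not deteriorate as $\alpha\to0$.

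\begin{theorem}\label{Onset}
Let $a>0$, $r\in(0,1)$ and $0<\alpha\le(1-r^2)/2$, and put
\[
 \delta_k^2=\sum_{i\le k}\{s(i)-ar^{-i}\}^2 .
\]
For every rule $N$ with all hazards at most $\alpha$, and all $\theta,k\ge0$,
\[
 P_\theta(N-\theta\le k\mid N\ge\theta)\le P_\theta(N^\alpha-\theta\le k\mid N^\alpha\ge\theta)+3\delta_k .
\]
\end{theorem}

\begin{proof}
We may assume $\delta_k\le1$. Put $n=\theta+k$. Let $P'$ and $P''$ be the laws with residual patterns $ar^{-i}\eins(i\ge0)$ and $ar^{-i}$, both at position $\theta$. The laws $P_\theta$, $P'$ and $P_\infty$ agree on $\calF_{\theta-1}$. Under $P_\theta$ and $P'$ the vector $(e_\theta,\dots,e_n)$ is independent of $\calF_{\theta-1}$, and its two laws have total variation distance at most $\delta_k/\sqrt{2\pi}$. So replacing $P_\theta$ by $P'$ changes each of the two conditional probabilities by at most this amount.

Let $\tilde N$ be the rule $N$ applied after the residuals $e_i$, $i<\theta$, have been replaced by simulated standard normal variables. It has the same in-control law as $N$. Its law under $P''$ is the law of $N$ under $P'$. By (\ref{Dom}),
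\[
 P'(N>n\mid N\ge\theta)=\frac{P''(\tilde N>n)}{P_\infty(\tilde N\ge\theta)}
 \ge\frac{P''(N^\alpha>n)}{P_\infty(N^\alpha\ge\theta)}
 =E'\big[\Lambda\eins(N^\alpha>n)\mid N^\alpha\ge\theta\big].
\]
Here $\Lambda=dP''/dP'=\exp(\delta X_{\theta-1}-\delta^2/2)$, with $X_i=\sqrt{1-r^2}\,Z_i$ and $\delta=\delta_{-1}\le\delta_k$.

The moments $x_i=E_\infty[X_i^2\mid N^\alpha>i]$ satisfy $x_{-1}=1$ and $(1-\alpha)x_i\le r^2x_{i-1}+1-r^2$. By the bound on $\alpha$, they never exceed $2$. Since $(1-\Lambda)^+\le\delta|X_{\theta-1}|+\delta^2/2$, we get
\[
 P'(N>n\mid N\ge\theta)\ge P'(N^\alpha>n\mid N^\alpha\ge\theta)-\sqrt2\,\delta-\delta^2/2 .
\]
The assertion follows because $\sqrt2+1/2+2/\sqrt{2\pi}<3$.
\end{proof}

Finally, let the error law be unknown. Assume that the errors are strictly stationary and centered, with $E\epsilon_0^4<\infty$, long-run variance $\sum_j E\epsilon_0\epsilon_j=1$, and strong mixing coefficients $\alpha_{\rm mix}(j)=O(j^{-4})$. These moment and mixing conditions are implied by those of the limit theorem for the normed delay in Steland (2005). For an integer bandwidth $h$ and fixed $\mu,\lambda>0$, consider the local alternatives and the chart
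\[
 m(k)=\frac{\mu}{\sqrt h}\,e^{\lambda k/h},\qquad
 X_n=\frac1{\sqrt h}\sum_{j\ge0}e^{-\lambda j/h}Y_{n-j},\qquad
 N_{h,c}=\inf\{n\ge0:X_n\ge c\}.
\]
No residuals are formed.

\begin{theorem}\label{Mixing}
As $h\to\infty$,
\[
 E_\infty N_{h,c}/h\to\gamma(c),\qquad D(N_{h,c})/h\to\rho(c),
\]
with finite positive limits which do not depend on the error law. Let $N_h$ be any rules which, for i.i.d.\ $N(0,1)$ errors, have finite ARLs with $\liminf E_\infty N_h/h\ge\gamma(c)$. Then $\liminf D(N_h)/h\ge\rho(c)$ for these errors. In this sense the exponential kernel minimizes the worst asymptotic normed delay over the class of error laws.
\end{theorem}

\begin{proof}
The autocovariances are $O(\alpha_{\rm mix}(j)^{1/2})$ and hence summable. So $E_\infty X_0^2$ is bounded in $h$. The conditions $E\epsilon_0^4<\infty$ and $\sum\alpha_{\rm mix}(j)^{1/2}<\infty$ also imply that the normalized partial sums converge weakly to a Brownian motion $W$ (Herrndorf, 1984). For $n\ge0$, the errors up to time $-Lh$ contribute at most $e^{-\lambda L}|X_{-Lh}|$ to $X_n$. Summation by parts on the remaining range therefore shows that, under $P_\infty$,
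\[
 X_{\lfloor ht\rfloor}\Rightarrow X(t)=\int_{-\infty}^te^{-\lambda(t-u)}dW(u)
\]
as processes on bounded intervals. Under $P_\theta$ one adds the mean $b_he^{\lambda(n-\theta)/h}$ to $X_n$, where $b_h=\mu/\{h(1-e^{-2\lambda/h})\}\to b=\mu/(2\lambda)$.

For $t,u\ge0$ and $n=\lfloor ht\rfloor$, put $p_h(t)=P_\infty(N_{h,c}>n)$ and $p_h(t,u)=P_{n-\lfloor hu\rfloor}(N_{h,c}>n)$. Then
\[
 \frac{E_\infty N_{h,c}}h=\int_0^\infty p_h(t)\,dt,\qquad
 \frac{D(N_{h,c})}h=\frac{\int_0^\infty\!\int_0^\infty p_h(t,u)\,du\,dt}{\int_0^\infty p_h(t)\,dt}.
\]
The function $p_h(t,u)$ converges to the probability that $X(x)+be^{\lambda(x-t+u)}<c$ for all $x\in[0,t]$, and $p_h(t)$ converges to the same expression with $b=0$. Indeed, the suprema involved have no atoms, since they are strictly increasing in $X(0)$ given the later increments of $W$.

It remains to dominate the integrands. Under $P_\infty$ let $B_i=X_{2iLh}-e^{-\lambda L}X_{(2i-1)Lh}$, $1\le i\le L$. These variables depend on blocks of errors which are at least $Lh$ apart. There is a $p>0$ such that $P_\infty(B_i<c+1)\le1-p$ for all large $h$ and $L$. Hence
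\[
 p_h(2L^2)\le(1-p)^L+L\alpha_{\rm mix}(Lh)+CLe^{-2\lambda L}=O(L^{-3}),
\]
so that $p_h(t)\le C(1+t)^{-3/2}$ for all large $h$. The signal is positive, so $p_h(t,u)\le p_h(t)$. Chebyshev's inequality gives $p_h(t,u)\le Ce^{-2\lambda u}$. Together, $p_h(t,u)\le C(1+t)^{-5/4}e^{-\lambda u/3}$, which is integrable. This proves the convergence.

For $c'<c$ we have $\gamma(c')<\gamma(c)$. For i.i.d.\ normal errors and large $h$, Theorem~\ref{Stationary} thus gives $D(N_h)\ge D(N_{h,c'})$. Finally $\rho(c')\to\rho(c)$ as $c'\uparrow c$, by monotone convergence in the numerator and the denominator.
\end{proof}

\section{Examples}

\begin{example}
For autoregressive errors $\epsilon_n=\phi\epsilon_{n-1}+e_n$ with $|\phi|<1$, the optimal weights for the raw observations are
\[
 w_0=1,\qquad w_j=(r-\phi)r^{j-1},\quad j\ge1 .
\]
Corollary~\ref{Growth}(ii) applies whenever $\phi\le r$. For $\phi=r$ the optimal rule is the Shewhart chart of the raw data. For long-memory errors with $\psi(z)=(1-z)^{-d}$, $0<d<1/2$, the optimal weights are the Taylor coefficients of $(1-z)^d/(1-rz)$.
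\end{example}

\begin{example}
Let the $Y_n$ be exponentially distributed times between failures, with rate $1+ar^{\theta-n}$. This is model (E) with $T(y)=-y$, so the lower-sided EWMA chart of the waiting times is exactly optimal in the sense of Section~\ref{Opt}. The same holds for the upper-sided EWMA charts of Poisson or Bernoulli data when the excess log-mean or log-odds grows exponentially.
\end{example}

\begin{example}
Consider standard Gaussian white noise. For a step or a linear drift, the series $g_0$ in the proof of Theorem~\ref{Rigid} converges, so the optimal stationary delay is finite. No kernel chart attains it, whatever the ARL. The same is true for the exponential drift with a sharp onset, $m(k)=\mu r^{-k}\eins(k\ge0)$. Here, however, Theorem~\ref{Onset} applies with
\[
 \delta_k=\mu r/\sqrt{1-r^2}\qquad\text{for all }k\ge0 .
\]
As $\mu\to0$, the conditional delay distribution of $N^\alpha$ therefore approaches the best possible one, uniformly in the change-point and in $\alpha\le(1-r^2)/2$. For the pattern $m(k)=\mu(r^{-k}-1)\eins(k\ge0)$ of Liang, Tartakovsky and Veeravalli (2023), the bound holds with $\delta_k^2=\mu^2\{k+1/(1-r^2)\}$.
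\end{example}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Alwan, L.C. and Roberts, H.V. (1988). Time-series modeling for statistical process control. \emph{J. Bus. Econom. Statist.} 6.

Apley, D.W. and Chin, C.-H. (2007). An optimal filter design approach to statistical process control. \emph{J. Qual. Technol.} 39.

Bather, J.A. (1963). Control charts and the minimization of costs. \emph{J. Roy. Statist. Soc. B} 25.

Box, G. and Luce\~no, A. (1997). \emph{Statistical Control by Monitoring and Feedback Adjustment}. Wiley.

Brown, L.D., Cohen, A. and Strawderman, W.E. (1979). Monotonicity of Bayes sequential tests. \emph{Ann. Statist.} 7.

Debreu, G. (1960). Topological methods in cardinal utility theory. In \emph{Mathematical Methods in the Social Sciences}. Stanford University Press.

Ekstr\"om, E. and Janson, S. (2016). The inverse first-passage problem and optimal stopping. \emph{Ann. Appl. Probab.} 26.

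Fris\'en, M. (2003). Statistical surveillance. Optimality and methods. \emph{Internat. Statist. Rev.} 71.

Herrndorf, N. (1984). A functional central limit theorem for weakly dependent sequences of random variables. \emph{Ann. Probab.} 12.

Kakutani, S. (1948). On equivalence of infinite product measures. \emph{Ann. of Math.} 49.

Klump, A. and Kolb, M. (2023). Uniqueness of the inverse first-passage time problem and the shape of the Shiryaev boundary. \emph{Theory Probab. Appl.} 67.

Lai, T.L. (1974). Control charts based on weighted sums. \emph{Ann. Statist.} 2.

Lerche, H.R. (1986). An optimal property of the repeated significance test. \emph{Proc. Natl. Acad. Sci. USA} 83.

Liang, Y., Tartakovsky, A.G. and Veeravalli, V.V. (2023). Quickest change detection with non-stationary post-change observations. \emph{IEEE Trans. Inform. Theory} 69. arXiv:2110.01581.

Lowry, C.A., Woodall, W.H., Champ, C.W. and Rigdon, S.E. (1992). A multivariate exponentially weighted moving average control chart. \emph{Technometrics} 34.

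Lucas, J.M. and Saccucci, M.S. (1990). Exponentially weighted moving average control schemes: properties and enhancements. \emph{Technometrics} 32.

Margavio, T.M., Conerly, M.D., Woodall, W.H. and Drake, L.G. (1995). Alarm rates for quality control charts. \emph{Statist. Probab. Lett.} 24.

Moustakides, G.V. (1986). Optimal stopping times for detecting changes in distributions. \emph{Ann. Statist.} 14.

Moustakides, G.V. (2014). Multiple optimality properties of the Shewhart test. \emph{Sequential Anal.} 33. arXiv:1401.3408.

Muth, J.F. (1960). Optimal properties of exponentially weighted forecasts. \emph{J. Amer. Statist. Assoc.} 55.

Pfanzagl, J. (1968). A characterization of the one parameter exponential family by existence of uniformly most powerful tests. \emph{Sankhy\=a A} 30.

Pollak, M. (1985). Optimal detection of a change in distribution. \emph{Ann. Statist.} 13.

Pollak, M. and Krieger, A.M. (2013). Shewhart revisited. \emph{Sequential Anal.} 32.

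Pollak, M. and Tartakovsky, A.G. (2009). Optimality properties of the Shiryaev--Roberts procedure. \emph{Statist. Sinica} 19.

Polunchenko, A.S., Sokolov, G. and Tartakovsky, A.G. (2013). Optimal design and analysis of the exponentially weighted moving average chart for exponential data. arXiv:1307.7126.

Roberts, S.W. (1959). Control chart tests based on geometric moving averages. \emph{Technometrics} 1.

Shiryaev, A.N. (1963). On optimum methods in quickest detection problems. \emph{Theory Probab. Appl.} 8.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. \emph{Bell System Tech. J.} 41.

Srivastava, M.S. and Wu, Y. (1993). Comparison of EWMA, CUSUM and Shiryayev--Roberts procedures for detecting a shift in the mean. \emph{Ann. Statist.} 21.

Steland, A. (2005). Optimal sequential kernel detection for dependent processes. \emph{J. Statist. Plann. Inference} 132. arXiv:1001.1830.

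Weiss, L. (1953). Testing one simple hypothesis against another. \emph{Ann. Math. Statist.} 24.

}
\end{document}
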